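# A short proof of the limit theorem for envelope discriminant analysis with known envelope dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Mai (2019) introduced estimators for linear and quadratic discriminant analysis based on the envelope discriminant subspace (ENDS). With fixed dimensions, a correctly specified envelope dimension and finite fourth moments, these estimators are $\sqrt n$-consistent and asymptotically normal. For normal classes they are asymptotically at least as efficient as the standard estimators. Such results are usually derived from the general theory of overparameterized models. We give one elementary proof for both the linear and the quadratic model. Near the true parameter, the envelope has a basis whose entries are polynomials in the discriminant parameters. The envelope parameterization therefore has an explicit smooth right inverse, and the limit theorem follows by adding two first-order expansions. We also derive the explicit covariance formulas for normal classes.

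**Key Words:** Asymptotic Efficiency; Envelope Models; Krylov Subspace; Linear Discriminant Analysis; Quadratic Discriminant Analysis.

## 1 Introduction

### 1.1 Envelopes in discriminant analysis

For a class label $Y\in\{1,\dots,K\}$ and a predictor $X\in\mathbb R^p$, linear and quadratic discriminant analysis (LDA and QDA) classify by means of the first two moments of $X\mid Y$. An envelope model (Cook et al., 2010) splits $X$ into two orthogonal, uncorrelated parts, one of which has the same mean and covariance in every class. Zhang and Mai (2019), hereafter ZM, developed this idea for classification and derived the maximum likelihood estimators (MLEs).

Their main theoretical result is the limit theorem for these estimators. In the manuscript of July 31, 2018, whose numbering we follow, it occupies Propositions 5 and 6 for LDA and Propositions 7 and 8 for QDA. It gives asymptotic normality with a sandwich covariance under finite fourth moments, and an efficiency comparison with the standard estimator. For binary normal LDA, it also splits the covariance into an oracle term and the cost of estimating the envelope. We prove all of these statements, together with the benchmark covariance in their Proposition 4, without using any result of their paper.

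### 1.2 Review of asymptotic theory for envelopes

The obstacle is that a basis of the envelope is not identifiable. The established remedy is Proposition 4.1 of Shapiro (1986) on overparameterized models, as applied by Cook et al. (2010, 2013); see Osumi et al. (2026, Section 2.2) for a recent account. Shapiro's theory eliminates redundant parameters at a regular point, where in particular the Jacobian has locally constant rank. A complete proof along this route consists of that theory and a verification of regularity. ZM's sandwich formulas have the form that it produces. Their proofs are in an online supplement that we have not seen, so our comparison is with this established route.

Alternatively, one can use identifiable coordinates, such as those of Cook et al. (2016), and apply the theory of extremum estimators (Newey and McFadden, 1994). One must then show that the population minimizer is unique and that its Hessian is nonsingular. Cook and Zhang (2016) give uniqueness and $\sqrt n$-consistency for an objective function that includes the LDA case.

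The proof below needs no constant-rank condition, no implicit function theorem and no Hessian of the constrained problem. The limit theorem and the efficiency inequalities are obtained without computing the Jacobian. These steps are all replaced by one explicit formula that recovers envelope coordinates from the discriminant parameters.

Several ingredients are known. The description of an envelope as a Krylov subspace appears in Cook et al. (2007, 2013). Deducing consistency from the likelihood inequality and then expanding the MLE deterministically follows Birch (1964), and approximating a model by its tangent space goes back to Chernoff (1954). The profile likelihood and the two-term form of the covariance follow Cook et al. (2010), and Su and Cook (2013) treat unequal covariances. Our contribution is to use the Krylov basis as a right inverse of the parameterization, a use that we have not found in earlier work.

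Section 2 describes the models, the right inverse and the estimators. Section 3 states the limit theorem, and Section 4 discusses its scope. Complete proofs are in the Appendix.

## 2 ENDS for linear and quadratic discriminant analysis

### 2.1 The model assumptions

Fix $p$ and $K\ge2$. Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. Assume that $\pi_k=\Pr(Y=k)>0$ and that $X\mid(Y=k)$ has mean $\mu_k$, covariance $\Sigma_k>0$ and finite fourth moments. Put
$$
\bar\mu=\sum_k\pi_k\mu_k,\qquad \Sigma=\sum_k\pi_k\Sigma_k,\qquad \beta_k=\Sigma^{-1}(\mu_k-\mu_1),\qquad B=(\beta_2,\dots,\beta_K).
$$
The parameter of interest $h$ stacks $\operatorname{vec}B,\operatorname{vech}\Sigma_1,\dots,\operatorname{vech}\Sigma_K$. For QDA, ZM call this vector $d$. For LDA, the $\Sigma_k$ are one common matrix, which is listed once, and the same convention applies to the $\Omega_k$ below. Everything that follows covers both models unless stated otherwise.

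Let $\nu=(\pi_2,\dots,\pi_K,\bar\mu)$ and $\theta=(\nu,h)$. Since $\mu_k=\bar\mu+\Sigma(\beta_k-\sum_j\pi_j\beta_j)$, the vector $\theta$ is a smooth reparameterization of the $(\pi_k,\mu_k,\Sigma_k)$, and $\nu$ and $h$ range independently over open sets. A star marks a true value.

The normal working density $f_\theta(x,k)$ is $\pi_k$ times the $N(\mu_k,\Sigma_k)$ density at $x$. Its Fisher information $J$ at $\theta^*$ has the usual quadratic form
$$
\dot\theta^TJ\dot\theta=\sum_k\Big[\frac{\dot\pi_k^2}{\pi_k}+\pi_k\dot\mu_k^T\Sigma_k^{-1}\dot\mu_k+\frac{\pi_k}2\operatorname{tr}\{(\Sigma_k^{-1}\dot\Sigma_k)^2\}\Big],\tag{2.1}
$$
where dots denote derivatives at $\theta^*$ in the direction $\dot\theta$. In particular $J>0$. The information $J_h$ for $h$ is the inverse of the $h$-block of $J^{-1}$. Equivalently,
$$
\dot h^TJ_h\dot h=\min_{\dot\nu}\ \dot\theta^TJ\dot\theta.\tag{2.2}
$$

### 2.2 ENDS parameterization

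Write $P_{\mathcal S}$ for the orthogonal projection onto a subspace $\mathcal S$, and $Q_{\mathcal S}=I-P_{\mathcal S}$. A matrix in the subscript stands for its column space, and $\dagger$ denotes the Moore–Penrose inverse.

**Definition 1.** *A subspace $\mathcal S\subseteq\mathbb R^p$ is admissible for $h$ if*
$$
\operatorname{span}(B)\subseteq\mathcal S,\qquad \Sigma_k=P_{\mathcal S}\Sigma_kP_{\mathcal S}+Q_{\mathcal S}\Sigma_1Q_{\mathcal S},\quad k=1,\dots,K.\tag{2.3}
$$
*The envelope of $h$ is its smallest admissible subspace.*

Appendix A shows that the envelope exists and is the subspace in ZM's parameterizations (3.5) and (4.7). As in those parameterizations, $u$ denotes the dimension of the true envelope. The ENDS model $\mathcal M_u$ is the set of all $h$ that have an admissible subspace of dimension $u$. Empty matrices are omitted when $u=0$ or $u=p$.

Fix an orthogonal matrix $(\Gamma^*,\Gamma_0^*)$ such that $\Gamma^*$ spans the envelope of $h^*$. For any $p\times u$ matrix $\Gamma$ near $\Gamma^*$, the matrix $\Gamma_0=Q_\Gamma\Gamma_0^*$ is a basis of $\operatorname{span}(\Gamma)^\perp$. Let $\phi$ collect the free entries of $\Gamma$, of $\eta\in\mathbb R^{u\times(K-1)}$, and of positive definite matrices $\Omega_1,\dots,\Omega_K,\Omega_0$. Define $h=g(\phi)$ by
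$$
B=\Gamma\eta,\qquad \Sigma_k=\Gamma\Omega_k\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T.\tag{2.4}
$$
Let $\phi^*$ be the coordinates of $h^*$ with $\Gamma=\Gamma^*$. Then $g$ maps an open neighborhood of $\phi^*$ smoothly into $\mathcal M_u$. We write $H=g'(\phi^*)$ for its Jacobian.

The results depend on $H$ only through its column space. That space is the same if $(\Gamma,\Gamma_0)$ is kept orthogonal, because changes of basis are absorbed by $\eta$, $\Omega_k$ and $\Omega_0$.

**Proposition 1.** *If the envelope of $h^*$ has dimension $u$, there is a smooth map $\sigma$, defined on an open neighborhood of $h^*$ in the unconstrained parameter space, such that $\sigma(h^*)=\phi^*$ and*
$$
g\{\sigma(h)\}=h\quad\text{for every }h\in\mathcal M_u\text{ in that neighborhood.}
$$

Although many values of $\phi$ give the same $h$, the map $\sigma$ selects one of them smoothly. This is all that the limit theorem needs.

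### 2.3 MLE under the ENDS models

Let $n_k$, $\bar X_k$ and $S_k$ be the sample size, mean and covariance in class $k$. Let $\bar X$ and $S_X$ be the overall sample mean and covariance. The covariances have divisors $n_k$ and $n$, and $S=\sum_k(n_k/n)S_k$. The standard estimator $\tilde\theta$ has $\tilde\pi_k=n_k/n$ and $\tilde\mu_k=\bar X_k$, with $\tilde\Sigma_k=S$ for LDA and $\tilde\Sigma_k=S_k$ for QDA.

ZM's estimator $\hat\theta$ is obtained from any measurable global minimizer $\hat\Gamma$ of
$$
\log|\Gamma^TS_X^{-1}\Gamma|+\sum_k\tilde\pi_k\log|\Gamma^T\tilde\Sigma_k\Gamma|,\qquad\Gamma^T\Gamma=I_u,\tag{2.5}
$$
by setting
$$
\hat\pi_k=\tilde\pi_k,\qquad \hat\mu_k=\bar X+P_{\hat\Gamma}(\bar X_k-\bar X),\qquad \hat\Sigma_k=P_{\hat\Gamma}\tilde\Sigma_kP_{\hat\Gamma}+Q_{\hat\Gamma}S_XQ_{\hat\Gamma}.\tag{2.6}
$$
The oracle estimator $\hat\theta_\Gamma$ uses $\Gamma^*$ in place of $\hat\Gamma$.

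**Proposition 2.** *If every $n_k>0$ and every $\tilde\Sigma_k>0$, then $\hat\theta$ exists and maximizes $\prod_if_\theta(X_i,Y_i)$ subject to $h\in\mathcal M_u$. The oracle estimator maximizes it subject to $\operatorname{span}(\Gamma^*)$ being admissible.*

By the strong law, these conditions hold almost surely for all large $n$.

## 3 Asymptotic properties

The matrix
$$
R=H(H^TJ_hH)^\dagger H^TJ_h
$$
is the projection onto $\operatorname{span}(H)$ in the $J_h$ inner product. We write avar for the covariance of a centered limiting distribution. A subspace *reduces* a symmetric matrix if the matrix maps it into itself. The next proposition is the main theorem.

**Proposition 3.** *Assume the LDA or QDA moment model of Section 2.1, and let $u$ be the dimension of the true envelope.*

1. *For some $\Xi$, $\sqrt n(\tilde h-h^*)\to N(0,\Xi)$ in distribution, and*
$$
\sqrt n(\hat h-h^*)=R\sqrt n(\tilde h-h^*)+o_p(1)\ \longrightarrow\ N(0,R\,\Xi R^T).\tag{3.1}
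$$
2. *$R\,\Xi R^T\le\Xi$ if and only if $\operatorname{span}(J_h^{1/2}H)$ reduces $J_h^{1/2}\Xi J_h^{1/2}$.*
3. *If the classes are normal, then*
$$
\operatorname{avar}(\sqrt n\hat h_\Gamma)\le\operatorname{avar}(\sqrt n\hat h)=H(H^TJ_hH)^\dagger H^T\le J_h^{-1}=\Xi.\tag{3.2}
$$

This contains ZM's Propositions 6–8 and adds the converse in part 2.

The reason for (3.1) is simple. Both $\hat h$ and $h^*$ lie in the model, so to first order $\hat h-h^*$ belongs to $\operatorname{span}(H)$. Since $\hat h$ maximizes the likelihood, to first order $\hat h-\tilde h$ is orthogonal to $\operatorname{span}(H)$. Proposition 1 justifies both statements, and together they characterize the projection $R$.

For normal classes the covariances can be made explicit. In the rest of this section all parameters take their true values, and $\alpha_k=\Gamma^T(\mu_k-\bar\mu)$.

**Proposition 4.** *Under the assumptions of Proposition 3, suppose that the classes are normal. Then*
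$$
M=\sum_k\pi_k\big\{(\alpha_k\alpha_k^T+\Omega_k)\otimes\Omega_0^{-1}+\Omega_k^{-1}\otimes\Omega_0\big\}-2I_{u(p-u)}
$$
*is positive definite. The asymptotic covariances $V$, $V_\Gamma$ and $C$ of $\sqrt n\operatorname{vec}\hat B$, $\sqrt n\operatorname{vec}\hat B_\Gamma$ and $\sqrt n\operatorname{vec}\tilde B$ satisfy*
$$
V=V_\Gamma+\Delta\le C,\qquad \Delta=(\eta^T\otimes\Gamma_0)M^{-1}(\eta\otimes\Gamma_0^T)\ge0.\tag{3.3}
$$
*For LDA, where $\Omega_k=\Omega$,*
$$
\begin{aligned}
C&=(A+B^T\Sigma B)\otimes\Sigma^{-1}+(B^T\otimes B)\mathsf K_{p,K-1},\\
V_\Gamma&=(A+B^T\Sigma B)\otimes\Gamma\Omega^{-1}\Gamma^T+(B^T\otimes B)\mathsf K_{p,K-1}.
\end{aligned}\tag{3.4}
$$
*Here $A=\operatorname{diag}(\pi_2^{-1},\dots,\pi_K^{-1})+\pi_1^{-1}\mathbf 1\mathbf 1^T$, and $\mathsf K_{a,b}$ maps $\operatorname{vec}E$ to $\operatorname{vec}E^T$ for $E\in\mathbb R^{a\times b}$.*

The formula for $C$ is ZM's Proposition 4. Their Proposition 5 is the case of LDA with $K=2$. With $c=(\pi_1\pi_2)^{-1}+\beta^T\Sigma\beta$, it reads
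$$
\operatorname{avar}(\sqrt n\hat\beta)=\big(c\,\Gamma\Omega^{-1}\Gamma^T+\beta\beta^T\big)+\Delta\ \le\ c\,\Sigma^{-1}+\beta\beta^T.
$$
Two details differ from their manuscript. The term $(\beta^T\Sigma\beta)\Sigma$ in their (7.3) should be $(\beta^T\Sigma\beta)\Sigma^{-1}$, as their (7.2) confirms. Also, their commentary calls $\Delta$ positive definite, but it is only semidefinite, since $\Delta\Gamma=0$.

## 4 Discussion

The minimality of $u$ enters only through Proposition 1, where it supplies $u$ independent Krylov vectors. No separation of eigenvalues is required. Like ZM's propositions, the results concern the MLE at the true dimension. They do not cover an overestimated $u$, local minimizers of (2.5), or ZM's regularized objective with an intermediate tuning parameter.

ZM motivate the envelope through the Bayes rule, but state their asymptotic results in the moment parameterization used here. For QDA the two descriptions can differ. With $p=1$, $\pi_1=0.9$, and two classes $N(0,2)$ and $N(0,1)$, the Bayes rule always selects class 1, whereas the envelope in Definition 1 is $\mathbb R$. The dimension in the limit theorem is that of the latter.

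# Appendix

## A Proofs for Section 2

**Proof of Proposition 1.** Put $W=(B,\Sigma_2-\Sigma_1,\dots,\Sigma_K-\Sigma_1)$. Because the $\Sigma_k$ are symmetric, (2.3) says exactly that $\mathcal S$ contains $\operatorname{span}(W)$ and that $\Sigma_1\mathcal S\subseteq\mathcal S$. Hence the envelope exists and is spanned by the columns of
$$
W,\ \Sigma_1W,\ \Sigma_1^2W,\ \dots
$$
Choose $u$ of these columns that form a basis at $h^*$. Evaluate the same columns at a general $h$, and multiply on the right by a fixed nonsingular matrix so that the result $G(h)$ satisfies $G(h^*)=\Gamma^*$.

The entries of $G(h)$ are polynomials in $h$, so $G(h)$ has rank $u$ near $h^*$. Its columns lie in every admissible subspace for $h$. Therefore, for $h\in\mathcal M_u$ near $h^*$, any admissible subspace of dimension $u$ equals $\operatorname{span}\{G(h)\}$. Define $\sigma(h)$ by
$$
\Gamma=G(h),\qquad\eta=\Gamma^\dagger B,\qquad\Omega_k=\Gamma^\dagger\Sigma_k(\Gamma^\dagger)^T,\qquad\Omega_0=\Gamma_0^\dagger\Sigma_1(\Gamma_0^\dagger)^T.\tag{A.1}
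$$
Near $h^*$, both $\Gamma$ and $\Gamma_0=Q_\Gamma\Gamma_0^*$ have full column rank, so $\sigma$ is smooth. Also $\sigma(h^*)=\phi^*$. Since $\Gamma\Gamma^\dagger=P_\Gamma$ and $\Gamma_0\Gamma_0^\dagger=Q_\Gamma$, the identity $g\{\sigma(h)\}=h$ is (2.3). ∎

**Proof of Proposition 2.** Fix any orthogonal matrix $(\Gamma,\Gamma_0)$ with $\Gamma\in\mathbb R^{p\times u}$. The subspace $\operatorname{span}(\Gamma)$ is admissible exactly when $\Gamma_0^T\Sigma_k\Gamma=0$ for all $k$ and neither $\Gamma_0^T\mu_k$ nor $\Gamma_0^T\Sigma_k\Gamma_0$ depends on $k$. The likelihood then factors into an unconstrained LDA or QDA likelihood for $(\Gamma^TX,Y)$ and a one-sample normal likelihood for $\Gamma_0^TX$, with separate parameters.

Each factor is maximized by its sample moments, which gives (2.6) with $\Gamma$ in place of $\hat\Gamma$. Up to a constant, $-2/n$ times the maximized log-likelihood is
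$$
\sum_k\tilde\pi_k\log|\Gamma^T\tilde\Sigma_k\Gamma|+\log|\Gamma_0^TS_X\Gamma_0|.
$$
By the Schur complement identity $|\Gamma_0^TS_X\Gamma_0|=|S_X|\,|\Gamma^TS_X^{-1}\Gamma|$, this differs from (2.5) by a constant. A minimizer exists by compactness. ∎

**Agreement with ZM's envelope.** ZM use the smallest subspace $\mathcal S$ that reduces $\Sigma$ and contains the columns of $B$ and of every $\Sigma_k^{-1}-\Sigma_1^{-1}$. An admissible subspace has these properties, by block inversion.

Conversely, suppose that $\mathcal S$ has them, and let $v\in\mathcal S^\perp$. Then $w=\Sigma_k^{-1}v$ does not depend on $k$, and averaging $\Sigma_kw=v$ gives $\Sigma w=v$. As $v$ ranges over $\mathcal S^\perp$, so does $w$. Thus every $\Sigma_k$ agrees with $\Sigma$ on the invariant subspace $\mathcal S^\perp$, which gives (2.3).

## B Proof of Proposition 3

Let $F(\theta,\theta')=\mathrm E_{\theta'}\log(f_{\theta'}/f_\theta)$ be the Kullback–Leibler divergence between the working densities:
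$$
2F(\theta,\theta')=\sum_k\pi_k'\Big\{2\log\frac{\pi_k'}{\pi_k}+(\mu_k-\mu_k')^T\Sigma_k^{-1}(\mu_k-\mu_k')+\operatorname{tr}(\Sigma_k^{-1}\Sigma_k')-\log|\Sigma_k^{-1}\Sigma_k'|-p\Big\}.\tag{B.1}
$$
For any data, the average log-likelihood is a constant minus $F(\theta,\tilde\theta)$. By Proposition 2, $\hat\theta$ therefore minimizes $F(\cdot,\tilde\theta)$ subject to $h\in\mathcal M_u$.

The strong law gives $\tilde\theta\to\theta^*$ almost surely, and the $o(\cdot)$ statements below hold on that event. The function $F$ is smooth. Its gradient $\nabla F$ in the first argument vanishes at $\theta=\theta'$, and its Hessian in that argument at $(\theta^*,\theta^*)$ is $J$. Integrating the Hessian along a segment gives
$$
\nabla F(\theta_n,\tilde\theta)=\{J+o(1)\}(\theta_n-\tilde\theta)\quad\text{whenever }\theta_n\to\theta^*.\tag{B.2}
$$

**The standard estimator.** The vector $-\nabla F(\theta^*,\tilde\theta)$ is the average of the scores at $\theta^*$. Within each class the score is quadratic in $X$. It therefore has finite variance, and it has the same mean as under normality, namely zero. The central limit theorem and (B.2) with $\theta_n=\theta^*$ give asymptotic normality of $\sqrt n(\tilde\theta-\theta^*)$. For normal classes the score has covariance $J$, so $\Xi=J_h^{-1}$.

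**Consistency.** We have $0\le F(\hat\theta,\tilde\theta)\le F(\theta^*,\tilde\theta)\to0$ and $\hat\pi_k=\tilde\pi_k\to\pi_k^*>0$. At $(\hat\theta,\tilde\theta)$, the $k$th bracket in (B.1) is a nonnegative quadratic term plus $\sum_j(\lambda_j-1-\log\lambda_j)$, where the $\lambda_j$ are the eigenvalues of $\tilde\Sigma_k^{1/2}\hat\Sigma_k^{-1}\tilde\Sigma_k^{1/2}$. All these terms are nonnegative, so each tends to zero. Hence every $\lambda_j\to1$, which gives $\hat\Sigma_k\to\Sigma_k^*$, and then $\hat\mu_k\to\mu_k^*$. Thus $\hat\theta\to\theta^*$.

**The two expansions.** Put $\hat e=\hat h-h^*$ and $\tilde e=\tilde h-h^*$. For large $n$, Proposition 1 gives $\hat h=g(\hat\phi)$ with $\hat\phi=\sigma(\hat h)\to\phi^*$. By the chain rule,
$$
\hat e=g\{\sigma(\hat h)\}-g\{\sigma(h^*)\}=H\sigma'(h^*)\hat e+o(\|\hat e\|).
$$
Since $RH=H$,
$$
(I-R)\hat e=o(\|\hat e\|).\tag{B.3}
$$

Next, $(\hat\nu,\hat\phi)$ minimizes $F\{(\nu,g(\phi)),\tilde\theta\}$ over an open set. Hence $\nabla F(\hat\theta,\tilde\theta)$ has $\nu$-component zero, and its $h$-component $s$ satisfies $g'(\hat\phi)^Ts=0$. Inverting (B.2) at $\theta_n=\hat\theta$ and taking the $h$-component gives $\hat e-\tilde e=\{J_h^{-1}+o(1)\}s$. Therefore
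$$
0=g'(\hat\phi)^Ts=\{H^TJ_h+o(1)\}(\hat e-\tilde e),
$$
and so
$$
R(\hat e-\tilde e)=o(\|\hat e-\tilde e\|).\tag{B.4}
$$

Adding (B.3) and (B.4) gives
$$
\hat e-R\tilde e=o(\|\hat e\|+\|\tilde e\|).
$$
For large $n$ this implies $\|\hat e\|\le\|R\|\|\tilde e\|+(\|\hat e\|+\|\tilde e\|)/2$. Thus $\|\hat e\|=O(\|\tilde e\|)$ and $\hat e=R\tilde e+o(\|\tilde e\|)$. Since $\sqrt n\tilde e=O_p(1)$, part 1 follows.

The same argument applies to the oracle estimator, with $\Gamma$ held at $\Gamma^*$ in (2.4) and (A.1). It yields (3.1) with $H$ replaced by $H_\Gamma$, the submatrix of derivatives with respect to $\eta$, $\Omega_k$ and $\Omega_0$.

**Efficiency.** Let $U=J_h^{1/2}RJ_h^{-1/2}$, the orthogonal projection onto $\operatorname{span}(J_h^{1/2}H)$, and let $N=J_h^{1/2}\Xi J_h^{1/2}$. Then
$$
T:=J_h^{1/2}(\Xi-R\,\Xi R^T)J_h^{1/2}=N-UNU.
$$
If $\operatorname{span}(U)$ reduces $N$, then $T=(I-U)N(I-U)\ge0$. Conversely, if $T\ge0$, then $UTU=0$ forces $0=TU=(I-U)NU$. This proves part 2.

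For normal classes $N=I$, so $R\,\Xi R^T=J_h^{-1/2}UJ_h^{-1/2}=H(H^TJ_hH)^\dagger H^T$. The oracle covariance has the same form, with the projection $U_\Gamma$ onto $\operatorname{span}(J_h^{1/2}H_\Gamma)$ in place of $U$. Part 3 is now the inequality $U_\Gamma\le U\le I$ for nested subspaces. ∎

## C Proof of Proposition 4

All quantities are evaluated at the true parameter.

**The decomposition.** Derivatives of $g$ that move $\Gamma$ within its own span lie in $\operatorname{span}(H_\Gamma)$. The remaining directions are $\dot\Gamma=\Gamma_0Z$ with $Z\in\mathbb R^{(p-u)\times u}$. Write the corresponding derivative of $g$ as $H_1z$, where $z=\operatorname{vec}Z$. Then $\operatorname{span}(H)=\operatorname{span}(H_\Gamma,H_1)$.

In such a direction, $\dot P_\Gamma=\Gamma_0Z\Gamma^T+\Gamma Z^T\Gamma_0^T$ and $\dot\Gamma_0=-\Gamma Z^T$. With $\nu$ fixed, this is an infinitesimal rotation about $\bar\mu$, and
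$$
\dot B=\Gamma_0Z\eta,\qquad\dot\mu_k=\Gamma_0Z\alpha_k,\qquad\dot\Sigma_k=\Gamma_0E_k\Gamma^T+\Gamma E_k^T\Gamma_0^T,\qquad E_k=Z\Omega_k-\Omega_0Z.\tag{C.1}
$$
By (2.1), its squared $J$-length is
$$
\begin{aligned}
&\sum_k\pi_k\big\{\alpha_k^TZ^T\Omega_0^{-1}Z\alpha_k+\operatorname{tr}(\Omega_0^{-1}E_k\Omega_k^{-1}E_k^T)\big\}\\
&\quad=\sum_k\pi_k\operatorname{tr}\big\{\Omega_0^{-1}Z(\alpha_k\alpha_k^T+\Omega_k)Z^T+\Omega_0Z\Omega_k^{-1}Z^T-2ZZ^T\big\}=z^TMz.
\end{aligned}
$$

Now take a direction $(\dot\nu,a)$ with $a\in\operatorname{span}(H_\Gamma)$ and $\dot\nu$ arbitrary. In this direction, $\dot\Sigma_k$ is block diagonal in the basis $(\Gamma,\Gamma_0)$, and $\Gamma_0^T\dot\mu_k$ does not depend on $k$. It is therefore $J$-orthogonal to (C.1). Indeed, the trace terms vanish because the covariance derivative in (C.1) is block off-diagonal, and the mean terms sum to zero because $\sum_k\pi_k\alpha_k=0$. Minimizing over $\dot\nu$ as in (2.2) gives
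$$
(a+H_1z)^TJ_h(a+H_1z)=a^TJ_ha+z^TMz.
$$
Hence $H_\Gamma^TJ_hH_1=0$ and $H_1^TJ_hH_1=M$.

The proof of Proposition 1 shows that $P_\Gamma=P_{G(g(\phi))}$ near $\phi^*$. Thus $H_1z=0$ forces $\dot P_\Gamma=0$, and so $z=0$. It follows that $M>0$. The projection $U$ is the sum of the projections onto two orthogonal subspaces, so
$$
H(H^TJ_hH)^\dagger H^T=H_\Gamma(H_\Gamma^TJ_hH_\Gamma)^\dagger H_\Gamma^T+H_1M^{-1}H_1^T.
$$
By (C.1), the rows of $H_1$ for $\operatorname{vec}B$ are $\eta^T\otimes\Gamma_0$. Taking that block and using (3.2) proves (3.3).

**The LDA formulas.** Let $\tilde D=(\bar X_2-\bar X_1,\dots,\bar X_K-\bar X_1)$ and $L=\tilde D-SB$. Since $B=\Gamma\eta$,
$$
\tilde B-B=S^{-1}L,\qquad\hat B_\Gamma-B=\Gamma(\Gamma^TS\Gamma)^{-1}\Gamma^TL.\tag{C.2}
$$
Given the labels, $\tilde D$ is normal and is independent of the Wishart matrix $nS$. Hence $\sqrt n\operatorname{vec}(\tilde D-\Sigma B)$ and $\sqrt n\operatorname{vec}(S-\Sigma)$ have independent normal limits, with covariances $A\otimes\Sigma$ and $(I+\mathsf K_{p,p})(\Sigma\otimes\Sigma)$. Writing $L=(\tilde D-\Sigma B)-(S-\Sigma)B$ gives
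$$
\operatorname{avar}(\sqrt n\operatorname{vec}L)=(A+B^T\Sigma B)\otimes\Sigma+(B^T\Sigma\otimes\Sigma B)\mathsf K_{p,K-1}.
$$
The matrices multiplying $L$ in (C.2) converge to $\Lambda=\Sigma^{-1}$ and $\Lambda=\Gamma\Omega^{-1}\Gamma^T$, respectively. Both limits satisfy $\Lambda\Sigma\Lambda=\Lambda$ and $\Lambda\Sigma B=B$. Multiplying the last display on both sides by $I\otimes\Lambda$ gives (3.4). ∎

## References

Birch, M. W. (1964). A new proof of the Pearson–Fisher theorem. *Annals of Mathematical Statistics*, 35(2):817–824.

Chernoff, H. (1954). On the distribution of the likelihood ratio. *Annals of Mathematical Statistics*, 25(3):573–578.

Cook, R. D., Forzani, L., and Su, Z. (2016). A note on fast envelope estimation. *Journal of Multivariate Analysis*, 150:42–54.

Cook, R. D., Helland, I. S., and Su, Z. (2013). Envelopes and partial least squares regression. *Journal of the Royal Statistical Society, Series B*, 75(5):851–877.

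Cook, R. D., Li, B., and Chiaromonte, F. (2007). Dimension reduction in regression without matrix inversion. *Biometrika*, 94(3):569–584.

Cook, R. D., Li, B., and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. *Statistica Sinica*, 20(3):927–960.

Cook, R. D. and Zhang, X. (2016). Algorithms for envelope estimation. *Journal of Computational and Graphical Statistics*, 25(1):284–300. arXiv:1403.4138.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In *Handbook of Econometrics*, volume IV, chapter 36. Elsevier.

Osumi, S., Okazaki, A., and Kawano, S. (2026). Groupwise predictor envelope models for multivariate linear regression. arXiv:2608.24371.

Shapiro, A. (1986). Asymptotic theory of overparameterized structural models. *Journal of the American Statistical Association*, 81(393):142–149.

Su, Z. and Cook, R. D. (2013). Estimation of multivariate means with heteroscedastic errors using envelope models. *Statistica Sinica*, 23(1):213–230.

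Zhang, X. and Mai, Q. (2019). Efficient integration of sufficient dimension reduction and prediction in discriminant analysis. *Technometrics*, 61(2):259–272.
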